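\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The price of partial participation for ADMM on directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a sum of convex costs held by $n$ agents, using iterations of ADMM type: fixed linear combinations and local proximal steps. On an undirected graph, such an iteration can converge for all costs, initial states and participation probabilities while broadcasting $\mathcal{O}(n)$ vectors per round in total. The same budget suffices on a directed graph if all agents are always active. We determine the cost of having directed links and partial participation together. On every graph it is governed by the weight $R$ of a minimum spanning tree for the round-trip distance. We give a method that broadcasts $R$ vectors and tolerates unknown participation probabilities and delays. Conversely, every method without redundant fixed points needs $\Omega(R/(\log n\log\log n))$ vectors, or else it diverges exponentially in mean square on scalar quadratics. This holds for any amount of private memory and any number of proximal steps, even if the method is designed for the given graph. On the directed ring the optimum is exactly $n-1$ vectors per agent. Tolerating delays costs at least $n-1$ times the girth, which is exact whenever every link lies on a shortest cycle.
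\end{abstract}

\section{INTRODUCTION}

Many tasks in control, estimation and learning ask a network of agents to
\begin{equation}
\underset{\hat{x}\in\mathbb{R}^d}{\text{minimize}}\qquad \sum_{i=1}^n f_i(\hat{x}),\label{prob}
\end{equation}
where the convex function $f_i$ is known only to agent $i$. The \emph{Alternating Direction Method of Multipliers} (ADMM) \cite{boyd} is attractive for this problem because it converges unconditionally. On an undirected graph it accepts nonsmooth costs and constraints, any penalty parameter and any initial state. It keeps these properties when agents wake up at random with unknown probabilities \cite{iutzeler,sherson,bastianello}. The reason is that it iterates an averaged nonexpansive operator, and such iterations tolerate random block updates \cite{combettes}.

For directed graphs there are two main families of methods. a) Gradient tracking methods converge linearly \cite{diging}, also with asynchronous or sporadic agents \cite{tian,zehtabi}, when the stepsize is tuned to the costs and the network. b) ADMM-based methods replace global averaging by an inner consensus loop \cite{rokade,khatana,han}. Yi and Freris \cite{ipd} brought partial participation into the second family with their method IPD, which they model as a random block update of a fixed operator. In related work, a dual ascent method tolerates asynchrony but needs a known quadratic term in the costs \cite{pang}, and self-healing methods remove the dependence on initialization but have growing internal states \cite{ridgley}.

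None of these methods has the unconditional guarantee of undirected ADMM. We ask whether that guarantee is available on a directed graph, and how much communication it requires. The closest lower bounds that we know of concern memory. Ryu \cite{ryu} (for $n=3$) and Malitsky and Tam \cite{mt} proved that a splitting of $n$ monotone operators that evaluates each resolvent once must store $n-1$ vectors. This is about one vector per agent, and it is attained on networks with two-way links \cite{mt,bredies}. We show that one-way links and partial participation together can raise the cost to $n-1$ vectors \emph{per agent}.\\
\textbf{Contributions}:
\begin{enumerate}
\item We give a method, \emph{RTA (Round-Trip ADMM)}, that converges on every strongly connected graph for all convex costs, initial states, participation probabilities and constant delays (Thm.~1). It broadcasts $R$ vectors per round, where $R$ is defined in (\ref{R}).
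\item We prove that partial participation forces a cut condition. If silencing a set of agents breaks the graph into $\chi$ strongly connected pieces, then that set must broadcast $\chi-1$ vectors (Thm.~2). With full participation, two vectors per agent always suffice (Prop.~1).
\item For delays we prove a stronger condition that gains a factor of the girth (Thm.~3).
\item We deduce that RTA is optimal on every graph up to a factor $\mathcal{O}(\log n\log\log n)$ (Thm.~4). It is exactly optimal on directed rings and square tori.
\end{enumerate}
RTA itself is assembled from known ideas, which are credited below. The new content is the lower bounds and the resulting characterization.

\section{Notation}

The network is a directed graph $\G=(\V,\mathcal{E})$ on $n\ge2$ agents, without self-loops. A link $(j,i)\in\mathcal{E}$ means that $i$ hears $j$, and we then write $j\in\mathcal{N}_i^{\text{in}}$. The length of a shortest path from $i$ to $j$ is $\dist(i,j)$, and $\phi$ is the diameter. Let
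\begin{equation}
R:=\min_{\mathcal{T}}\sum_{\{i,j\}\in\mathcal{T}}\big(\dist(i,j)+\dist(j,i)\big),\label{R}
\end{equation}
where $\mathcal{T}$ ranges over all trees with vertex set $\V$, whose edges need not be links. For a strongly connected graph, $2(n-1)\le R\le 2n^2$.

For $S\subseteq\V$, the \emph{$S$-classes} are the singletons $\{j\}$, $j\in S$, together with the strongly connected components of the graph induced on $\V\setminus S$. Their number is $\chi(S)$. We order them so that every link that does not start in $S$ stays within a class or leads to a later class. A \emph{transversal} contains one agent from each class. For $S\neq\emptyset$, $g(S)$ is the least number of agents of $S$ on a directed cycle that meets $S$. Thus $g(\V)$ is the girth.

We write $\prox_{f/\rho}(v):=\arg\min_x f(x)+\frac{\rho}{2}\norm{x-v}^2$, and $I_{\mathcal{C}}$ for the indicator function of a set $\mathcal{C}$. A symbol without an agent index denotes the concatenation over all agents. For numbers $c_i$ we let $c(S):=\sum_{i\in S}c_i$.

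\section{Proposed Method}

We first describe the class of methods under study.

\begin{definition}
In a \emph{splitting} on $\G$, the state $w_i$ of agent $i$ consists of $\ell_i$ vectors in $\mathbb{R}^d$. Of these, $c_i$ are \emph{public} (broadcast) and the others are private. From its own state and the public vectors of its in-neighbors, the agent computes a new state and an estimate $x_i$. It does so by a fixed finite sequence of linear combinations with scalar coefficients and of proximal steps on $f_i$. The coefficients and penalties may depend on $\G$ and $i$ in any way, but on nothing else.
\end{definition}

The communication cost per round is $c(\V)$. Denote the local update by $T_i$ and the joint update by $T$. The network evolves as
\begin{equation}
w_i^{k+1}=w_i^k+\omega_i^k\Big(T_i\big(w_i^k,(w_j^{k-\tau_j})_{j\in\mathcal{N}_i^{\text{in}}}\big)-w_i^k\Big).\label{dyn}
\end{equation}
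The activation vectors $\omega^k\in\{0,1\}^n$ are i.i.d.\ over $k$, with $q_i:=\Pr[\omega_i^k=1]>0$. The integer $\tau_j\ge0$ is the delay of the broadcasts of agent $j$, and the initial state includes the necessary past values. For $\tau=0$, (\ref{dyn}) is the random block update used in the analysis of \cite{ipd}: each agent reads the latest values in its buffer.

To define RTA, fix a tree $\mathcal{T}$ that attains (\ref{R}), and write $i\sim j$ for its edges. For each ordered pair $i\sim j$, fix a shortest path from $i$ to $j$. The agent at position $s$ of this path, $0\le s<\dist(i,j)$, holds a public register $w_{ij}(s)$. The last register, which $j$ can hear, is denoted by $a_{ij}$. For a penalty $\rho>0$, set
\begin{subequations}\label{rta}
\begin{align}
x_i&=\underset{x}{\text{argmin}}\ f_i(x)+\frac{\rho}{2}\sum_{j\sim i}\norm{x-a_{ji}}^2,\label{xup}\\
(Uw)_{ij}(0)&=2x_i-a_{ji},\label{refl}\\
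(Uw)_{ij}(s)&=w_{ij}(s-1),\qquad s\ge1.\label{relay}
\end{align}
\end{subequations}
RTA is the splitting $T=(I+U)/2$, listed as Alg.~1. It has $c(\V)=R$ and no private memory.

\begin{algorithm}[t]
\caption{RTA}
\textbf{Initialization}: arbitrary registers, any $\rho>0$
\begin{algorithmic}[1]
\For{$k=0,1,\hdots$}
\For{each active agent $i$}
\State Solve (\ref{xup}) using the buffered registers
\State Form $(Uw)_i$ using (\ref{refl}) and (\ref{relay})
\State Set $w_i\gets\frac12\big(w_i+(Uw)_i\big)$ and broadcast $w_i$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

When all paths have length one, this is relaxed ADMM on a tree \cite{sherson,bastianello}. The registers are wave variables, whose tolerance of delays is well known \cite{niemeyer,hatanaka}.

\section{Convergence analysis}

The following hold throughout.
\begin{assumption}
Every agent can reach every other agent in $\G$.
\end{assumption}
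\begin{assumption}\label{convex}
Each $f_i$ is closed, proper and convex. There is a \emph{primal-dual solution} $(x^\star,u^\star)$, meaning that
\begin{equation*}
x_1^\star=\cdots=x_n^\star,\quad u_i^\star\in\partial f_i(x_i^\star),\quad \textstyle\sum_i u_i^\star=0.
\end{equation*}
\end{assumption}

Each state $w$ of RTA generates $x$ by (\ref{xup}), together with the subgradients $u_i:=\rho\sum_{j\sim i}(a_{ji}-x_i)\in\partial f_i(x_i)$.

\begin{lemma}\label{lemU}
Let $w,w'$ generate $(x,u),(x',u')$.
\begin{enumerate}
\item[a)] $\norm{Uw-Uw'}^2=\norm{w-w'}^2-\frac{4}{\rho}(x-x')^T(u-u')$. In particular, $U$ is nonexpansive.
\item[b)] The map $w\mapsto(x,u)$ is a bijection from the fixed points of $U$ to the primal-dual solutions.
\item[c)] If $w'$ is a fixed point, then
\begin{equation*}
\frac{\norm{w-w'}^2}{2R^2}\le\norm{x-x'}^2+\frac{\norm{u-u'}^2}{\rho^2}+\norm{Uw-w}^2.
\end{equation*}
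\end{enumerate}
\end{lemma}
\begin{proof} See Appendix. \end{proof}

\begin{theorem}[Unconditional Convergence]
For every $\rho>0$, every initial state, all $q_i>0$ and all delays, RTA satisfies $\sup_k\E\norm{w^k}^2<\infty$. Almost surely, $w^k$ converges and the estimates converge to a common minimizer of (\ref{prob}).
\end{theorem}
\begin{proof} See Appendix. \end{proof}

Under the assumptions of \cite{ipd}, the rate is linear. It has square-root dependence on the conditioning and polynomial dependence on $n$.

\begin{corollary}
Let each $f_i$ be $m_f$-strongly convex with $M_f$-Lipschitz gradient. Let $\kappa:=M_f/m_f$, $q_{\min}:=\min_iq_i$, $\rho=\sqrt{m_fM_f}$ and $\tau=0$. Then the unique fixed point $w^\star$ satisfies
\begin{equation*}
\E\norm{w^k-w^\star}^2\le\Big(1-\frac{q_{\min}}{8R^2\sqrt{\kappa}}\Big)^k\,\frac{\norm{w^0-w^\star}^2}{q_{\min}}.
\end{equation*}
\end{corollary}

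\section{Lower bounds}

We now show that the relaying in RTA cannot be avoided.

\begin{definition}
A splitting is
\begin{enumerate}
\item \emph{exact} if, with full participation and no delays, for all costs satisfying Assumption~\ref{convex} and all initial states, $w^k$ converges and the estimates converge to a common minimizer;
\item \emph{non-redundant} if $T$ has only one fixed point whenever the primal-dual solution is unique;
\item \emph{frugal} if each update uses one proximal step, whose output is the estimate.
\end{enumerate}
\end{definition}

RTA has all three properties. An exact splitting always has a fixed point, and the estimates at every fixed point are optimal. The three properties are cheap by themselves.

\begin{proposition}[Full Participation]
Every $\G$ has an exact, non-redundant and frugal splitting with $c_i\le2$ for all $i$.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

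For $J\subseteq\V$, let $\mathcal{I}_J$ be the scalar instance with $f_i=I_{\{0\}}$ for $i\in J$ and $f_i(x)=x^2/2$ otherwise. On this instance $T$ is a matrix $T_J$, and we let $L_J:=I-T_J$. The next lemma is a version of the bound of \cite{mt} that does not assume frugality.

\begin{lemma}\label{lemdim}
For an exact non-redundant splitting, $L_J$ is invertible if $|J|\le1$, and $\dim\ker L_J\ge|J|-1$ for all $J$.
\end{lemma}
\begin{proof} See Appendix. \end{proof}

These $|J|-1$ degrees of freedom play the role of dual variables. If one of them is stored within a single $S$-class, it keeps integrating a stale error while $S$ is inactive, and the overshoot destabilizes the iteration. All of them must therefore pass through the broadcasts of $S$. This leads to the \emph{cut condition}
\begin{equation}
c(S)\ \ge\ \chi(S)-1.\label{cut}
\end{equation}

\begin{theorem}[Partial Participation]
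Suppose that an exact splitting violates (\ref{cut}) for some $S\neq\emptyset$.
\begin{enumerate}
\item[a)] If it is non-redundant, there are strongly convex scalar quadratic costs with the following property. Let $\tau=0$, let the agents of $S$ be active independently with probability $q$, and let all others be always active. For every sufficiently small $q>0$, some initial state gives
\begin{equation*}
\limsup_{k\to\infty}\big(\E\norm{w^k}^2\big)^{1/k}>1.
\end{equation*}
\item[b)] If it is frugal, there is an instance on which $T$ is not nonexpansive in any norm of the form $(\sum_iw_i^TQ_iw_i)^{1/2}$ with $Q_i\succ0$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

Part b) rules out the standard route to convergence under random activation \cite{iutzeler,combettes}, even for redundant splittings. We call a splitting \emph{delay-tolerant} if the convergence required for exactness holds for all constant delays.

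\begin{theorem}[Delays]
A delay-tolerant splitting that is frugal or non-redundant satisfies, for every $S\neq\emptyset$,
\begin{equation}
c(S)\ \ge\ g(S)\,\big(\chi(S)-1\big).\label{girthcut}
\end{equation}
In particular, $c(\V)\ge g(\V)(n-1)$.
\end{theorem}
\begin{proof} See Appendix. \end{proof}

Our main result combines these conditions over all sets $S$.

\begin{theorem}[Optimal Cost]
Let $c^\star$ be the least value of $c(\V)$ in any one of the following families of exact splittings on $\G$:
\begin{enumerate}
\item[i)] non-redundant ones whose second moments stay bounded for all participation probabilities;
\item[ii)] frugal ones whose operator is, on every instance, nonexpansive in a norm as in Thm.~2b);
\item[iii)] delay-tolerant ones that are frugal or non-redundant.
\end{enumerate}
Then
\begin{equation}
\frac{R}{(4+12\ln\log_2R)\log_2R}\ \le\ c^\star\ \le\ R.\label{main}
\end{equation}
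In family iii), $c^\star=R=g(\V)(n-1)$ whenever every link lies on a shortest cycle of $\G$.
\end{theorem}
\begin{proof} See Appendix. \end{proof}

\begin{remark}
The same bounds hold for the total memory $\ell(\V)$, since $\ell_i\ge c_i$ with equality for RTA. They also hold if vectors are sent to individual out-neighbors and counted per link, since each register of RTA has one reader.
\end{remark}

\section{Comparison with IPD}

\textbf{IPD} \cite{ipd} broadcasts one vector and one weight per averaging step. In its own variables, it performs
\begin{align*}
x_i^{+}&=x_i-\eta\big(\nabla f_i(x_i)+y_i+\rho(x_i-z_i)\big),\\
y_i^{+}&=y_i+\rho(x_i^{+}-z_i^{+}),
\end{align*}
where $z^+$ is obtained by local averaging of $x^+$. Once the weights are balanced, the state $x_i=z_i=\hat x$, $y_i=-\nabla f_i(\hat x)$ is a fixed point for \emph{every} $\hat x$. The minimizer is selected only by the invariant $\sum_iy_i=0$, which a round of partial participation need not preserve. A natural remedy is to add variables so that all fixed points become optimal. For the families of Thm.~4, a bounded number of additional broadcast vectors per agent does not suffice.

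Inexact local steps with locally chosen stepsizes do not avoid (\ref{girthcut}). The frugal case of Thm.~3 uses only scalar quadratics $\frac{h_i}{2}x^2-\beta_ix$ with $h_i\ge1$. On these, the gradient step above with $\eta_i=1/(h_i+\rho)$ coincides with the proximal step.

The lower bounds do not cover methods whose coefficients are tuned to a global curvature bound, as in \cite{diging,tian,zehtabi} and in the parameter choice of \cite{ipd}. They also do not cover time-varying coefficients, several exchanges within one activation, or protocols that test whether a message is fresh and wait for it, such as synchronizers \cite{awerbuch}. For its part, RTA needs precomputed routes and exact proximal steps.

\section{Examples}

Our results are analytical, and we report no experiments.

\emph{Undirected graphs.} Here $R=2(n-1)$, and (\ref{cut}) gives $c_i\ge1$. Hence $n\le c^\star\le2(n-1)$, with $c^\star=2(n-1)$ in family iii).

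\emph{Directed ring.} Removing any one agent leaves a directed path, so $\chi(\{i\})=n$. Every agent must broadcast $n-1$ vectors, and $c^\star=R=n(n-1)$ in all three families. In a non-redundant splitting, an agent that broadcasts fewer causes divergence on some instance merely by being slow.

\emph{Directed torus.} Let $\V=\mathbb{Z}_m^2$, with links from $(a,b)$ to $(a+1,b)$ and $(a,b+1)$. The $m$ disjoint sets $S_s=\{(a,b):a+b\equiv s\}$ each meet every cycle, so $c(S_s)\ge n-1$. Every link lies on a cycle of length $m$. Hence $c^\star=R=\sqrt{n}\,(n-1)$ in all three families.

\section{Conclusion}

Directed links and partial participation are each compatible with ADMM at a cost of $\mathcal{O}(n)$ vectors per round. Together they cost the weight of a round-trip minimum spanning tree, up to a factor $\mathcal{O}(\log n\log\log n)$, and this weight can be quadratic in $n$. Three questions remain open: whether the logarithmic gap in (\ref{main}) can be closed, whether Thm.~2a) holds for redundant splittings, and whether Thm.~3 holds for splittings that are neither frugal nor non-redundant.

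\section*{Appendix}

\textbf{\emph{Proof of Lemma~1}}: a) Write $\Delta$ for the difference between unprimed and primed quantities. Every register appears exactly once on the right of (\ref{refl}) or (\ref{relay}). Therefore $\norm{\Delta(Uw)}^2-\norm{\Delta w}^2$ equals
\begin{equation*}
\sum_i\sum_{j\sim i}\big(\norm{2\Delta x_i-\Delta a_{ji}}^2-\norm{\Delta a_{ji}}^2\big)=-\frac4\rho\,\Delta x^T\Delta u.
\end{equation*}
This is nonpositive because subdifferentials are monotone.

b), c) Let $r:=Uw-w$. Its sum along the path from $i$ to $j$ telescopes to
\begin{equation}
\bar r_{ij}=2x_i-a_{ij}-a_{ji}.\label{tele}
\end{equation}
Let $\V_{ij}$ be the component of $i$ when $\{i,j\}$ is removed from $\mathcal{T}$. Summing the definition of $u_l$ over $\V_{ij}$ and using (\ref{tele}) gives
\begin{align}
w_{ji}(s)={}&x_i+\frac1\rho\sum_{l\in\V_{ij}}u_l\notag\\
&+\frac12\sum_{l\sim l'\text{ in }\V_{ij}}\bar r_{ll'}+\sum_{s'>s}r_{ji}(s'),\label{reg}
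\end{align}
where the second sum is over ordered pairs.

If $r=0$, then (\ref{tele}) gives $x_i=x_j=(a_{ij}+a_{ji})/2$ for $i\sim j$. Hence the $x_i$ agree and $\sum_iu_i=0$. By (\ref{reg}), $(x,u)$ determines $w$. Conversely, given a primal-dual solution, define $w$ by (\ref{reg}) with $r=0$. Then $\rho\sum_{j\sim i}(a_{ji}-x_i^\star)=u_i^\star$, so (\ref{xup}) returns $x_i^\star$. Also $a_{ij}+a_{ji}=2x_i^\star$, so $Uw=w$.

For c), subtract (\ref{reg}) for $w'$ from (\ref{reg}) for $w$. Each of the $R$ registers of $\Delta w$ is a combination of at most $n+R\le2R$ distinct blocks of $(\Delta x,\Delta u/\rho,r)$, with coefficients in $[0,1]$. Apply Cauchy--Schwarz and sum over the registers.$\hfill\blacksquare$\\

\textbf{\emph{Proof of Theorem~1 and Corollary~1}}: Let $\hat w^k:=(w_j^{k-\tau_j})_j$ generate $(x^k,u^k)$, and let $r^k:=U\hat w^k-w^k$. To evaluate its block of $U$, an agent reads only registers of other agents. Hence $w_i^{k+1}=w_i^k+\frac12\omega_i^kr_i^k$. For a fixed point $w^\star$, put $e^k:=w^k-w^\star$ and
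\begin{equation*}
\Psi^k:=\sum_i\Big(\frac{\norm{e_i^k}^2}{q_i}+\frac12\sum_{s=1}^{\tau_i}\norm{e_i^{k-s}}^2\Big).
\end{equation*}
Given the past, the first terms change in expectation by
\begin{align*}
&\norm{e^k+\tfrac12r^k}^2-\norm{e^k}^2\\
&\quad=\tfrac12\norm{U\hat w^k-w^\star}^2-\tfrac12\norm{e^k}^2-\tfrac14\norm{r^k}^2.
\end{align*}
The second terms change by $\frac12\norm{e^k}^2-\frac12\norm{\hat w^k-w^\star}^2$. By Lemma~1a), the conditional expectation $\E^k$ satisfies
\begin{equation}
\E^k\Psi^{k+1}=\Psi^k-\tfrac14\norm{r^k}^2-\tfrac2\rho(x^k-x^\star)^T(u^k-u^\star).\label{super}
\end{equation}
Thus $\Psi^k$ is a nonnegative supermartingale, and the second moments are bounded. Almost surely, $r^k\to0$ and $\Psi^k$ converges for all $w^\star$ in a countable dense set of fixed points. It then converges for every fixed point, because $\sqrt{\Psi^k}$ is Lipschitz in $w^\star$, uniformly in $k$.

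On this event $w^k$ is bounded and $w^{k+1}-w^k\to0$, so $Uw^k-w^k\to0$. Any cluster point is therefore a fixed point. With this point as $w^\star$, $\Psi^k$ tends to zero along a subsequence, hence along the whole sequence. Continuity of (\ref{xup}) and Lemma~1b) complete the proof of Thm.~1.

For Cor.~1, use the inequality \cite[Thm.~2.1.12]{nesterov}
\begin{equation*}
\Delta x^T\Delta u\ge\frac{m_fM_f\norm{\Delta x}^2+\norm{\Delta u}^2}{m_f+M_f}.
\end{equation*}
Since $2\rho/(m_f+M_f)\ge1/\sqrt\kappa$, Lemma~1c) shows that the decrease in (\ref{super}) is at least $\norm{e^k}^2/(8R^2\sqrt\kappa)$. Finally, $q_{\min}\Psi^k\le\norm{e^k}^2\le\Psi^k$.$\hfill\blacksquare$\\

\textbf{\emph{Proof of Proposition~1}}: The Douglas--Rachford iteration \cite{lions} for (\ref{prob}) is
\begin{equation}
s_i^+=s_i-\bar s+\prox_{f_i}(2\bar s-s_i),\qquad \bar s:=\tfrac1n\textstyle\sum_js_j.\label{dr}
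\end{equation}
It converges from every initial state. Its fixed points are the vectors $s=x^\star-u^\star$, one for each primal-dual solution.

Fix a root, and spanning trees into and out of the root of depth at most $\phi$. An agent at depth $p$ of the in-tree broadcasts $s_i^{k-\phi+p}/n$ plus the corresponding broadcasts of its children. The root thus obtains $\bar s^{\,k-\phi}$, and a second public register copies this value down the out-tree. With private shift registers, every agent holds $s_i^{k-D}$ and $\bar s^{\,k-D}$ in round $k$, for a common constant $D$. It applies (\ref{dr}) to these values to obtain $s_i^{k+1}$.

The initial contents of the registers are flushed in finitely many rounds. After that, $s^k$ consists of $D+1$ interleaved sequences generated by (\ref{dr}). To give them a common limit, we first replace $s_i^{k-D}$ and $\bar s^{\,k-D}$ by their averages with $s_i^{k-D-1}$ and $\bar s^{\,k-D-1}$, which needs only private memory. With $\mathcal{D}$ the firmly nonexpansive map (\ref{dr}), the recursion becomes $s^{k+1}=\mathcal{D}m^k$, where $m^k:=\frac12(s^{k-D}+s^{k-D-1})$.

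For a fixed point $s^\star$, the quantity
\begin{equation*}
\textstyle\sum_{l=0}^{D}\norm{s^{k-l}-s^\star}^2+\tfrac12\norm{s^{k-D-1}-s^\star}^2
\end{equation*}
decreases in each round by at least $\norm{\mathcal{D}m^k-m^k}^2+\frac14\norm{s^{k-D}-s^{k-D-1}}^2$. Both terms therefore tend to zero, and the cluster point argument in the proof of Thm.~1 shows that $s^k$ converges to a fixed point of $\mathcal{D}$. At a fixed point of the splitting, $s$ determines all registers. The splitting is thus exact, non-redundant and frugal.$\hfill\blacksquare$\\

\textbf{\emph{Proof of Lemma~2}}: For $|J|\le1$, the only primal-dual solution of $\mathcal{I}_J$ is $(0,0)$, so $L_J$ is invertible.

Now let $p:=|J|-1\ge1$. Choose affinely independent points $\zeta_i\in\mathbb{R}^p$, $i\in J$, and write $\hat x=(\xi_0,\xi)\in\mathbb{R}\times\mathbb{R}^p$. For $\varepsilon\ge0$ and $\beta\in\mathbb{R}^p$, give every agent the cost $\frac12\norm{\hat x}^2-\beta^T\xi$. For $i\in J$, add the indicator of the hyperplane $\xi_0=\varepsilon\zeta_i^T\xi$. Assumption~\ref{convex} holds, since the constraints are linear and feasible. For $\varepsilon>0$ the hyperplanes meet only at the origin, which is then the minimizer. For $\varepsilon=0$ the minimizer is $(0,\beta)$.

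Each proximal step is jointly linear in its argument and $\beta$, with coefficients that are continuous in $\varepsilon$. Hence
\begin{equation*}
Z_\varepsilon:=\{(w,\beta):\ w\text{ is a fixed point with estimate }x_1=0\}
\end{equation*}
is the kernel of a matrix that is continuous in $\varepsilon$. For $\varepsilon>0$, exactness shows that $Z_\varepsilon$ contains a pair $(w,\beta)$ for every $\beta$, so $\dim Z_\varepsilon\ge p$. Rank is lower semicontinuous, so $\dim Z_0\ge p$.

On $Z_0$, exactness forces $\beta=0$. For $\varepsilon=0$ and $\beta=0$, the iteration decouples by coordinates into $\mathcal{I}_J$ and $p$ copies of $\mathcal{I}_\emptyset$. Since $L_\emptyset$ is invertible, $\dim\ker L_J\ge\dim Z_0\ge p$.$\hfill\blacksquare$\\

\textbf{\emph{Proof of Theorem~2}}: Let $F:=\V\setminus S$ and let $J$ be a transversal of the $S$-classes, so that $c(S)<|J|-1$.

a) \emph{Step 1: a singular block.} By Lemma~2, there is a nonzero $w\in\ker L_J$ in which all public vectors of $S$ vanish. Suppose that $w_F=0$. Then all broadcasts vanish, and $w_j\ne0$ for some $j\in S$. Keeping $w_j$ and setting all other blocks to zero gives a nonzero element of $\ker L_{\{j\}}$, contrary to Lemma~2.

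Thus $w_F\ne0$ and $(L_J)_{FF}w_F=0$. The matrix $(L_J)_{FF}$ is block triangular with respect to the classes, so the diagonal block of some class is singular. Let $i$ be the member of $J$ in that class. The same block occurs in $(L_{\{i\}})_{FF}$, which is therefore singular, whereas $L_{\{i\}}$ is invertible.

Now take $f_i(x)=hx^2/2$ and $f_j(x)=x^2/2$ for $j\neq i$. As $h\to\infty$, the matrix $L:=I-T$ tends to $L_{\{i\}}$. With $\Lambda:=4|S|$, we can fix $h$ so large that
\begin{equation}
|\det L|>\Lambda^{\ell(S)}\,|\det L_{FF}|.\label{big}
\end{equation}

\emph{Step 2: stability contradicts (\ref{big}).} Let $\Pi_A$ be the projection onto the states of the agents in $A$. One round multiplies $w$ by
\begin{equation*}
M_\omega=I-\Pi_FL-\textstyle\sum_{j\in S}\omega_j\Pi_{\{j\}}L.
\end{equation*}
Let $\Phi_k$ be the product of the first $k$ such matrices. Suppose that the conclusion fails for some $q\le1/2$. Applying this to a basis of initial states gives $\limsup_k(\E\norm{\Phi_k}^2)^{1/k}\le1$. For complex $z$ with $|z|\le1$, define
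\begin{equation*}
\psi(\omega):=1+\frac{z-1}{1-q}\sum_{j\in S}(\omega_j-q).
\end{equation*}
Then $\E\psi=1$, $\E[\psi\omega_j]=qz$ and $\E|\psi|^2\le1+2\Lambda q$. The rounds are independent, so
\begin{equation*}
(I-\Pi_FL-qz\Pi_SL)^k=\E\Big[\Phi_k\prod_{l<k}\psi(\omega^l)\Big].
\end{equation*}
By Cauchy--Schwarz, $I-\Pi_FL-qz\Pi_SL$ has spectral radius at most $\sqrt{1+2\Lambda q}<1+\Lambda q$. Hence the polynomial
\begin{equation*}
z\mapsto q^{-\ell(S)}\det(\Lambda qI+\Pi_FL+qz\Pi_SL)
\end{equation*}
has no zero in $|z|\le1$. Its degree is at most $\ell(S)$, so its coefficient of $z^{\ell(S)}$ is no larger in modulus than its constant term:
\begin{equation*}
|\det(L+\Lambda q\Pi_F)|\le\Lambda^{\ell(S)}\,|\det(L_{FF}+\Lambda qI)|.
\end{equation*}
By (\ref{big}), this is false for all sufficiently small $q$.

b) For scalar costs, a frugal splitting has the form
\begin{equation}
v=Aw,\quad x_i=\prox_{f_i/\rho_i}(v_i),\quad Tw=Bw+Cx,\label{frugal}
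\end{equation}
where $C$ is block diagonal. Let $u$ be supported on $J$ with zero sum. The costs $f_j(x)=x^2/2+u_jx$ have minimizer $0$, so a fixed point for them satisfies $w=Bw$ and $\rho_j(Aw)_j=u_j$ for all $j$. These equations are linear in $(w,u)$, and $u$ ranges over a space of dimension $|J|-1>c(S)$. They therefore have a solution with $u\ne0$ in which the public vectors of $S$ vanish.

Let $i$ be the first member of $J$, in the order of the classes, with $u_i\neq0$. Let $Y$ be the union of its class and all earlier ones, and let $\tilde w:=\Pi_Yw$. Every link entering $Y$ starts in $S$, so the agents of $Y$ read the same values in $\tilde w$ as in $w$. On the instance $\mathcal{I}_{\{i\}}$ their proximal steps return $0$, which gives $\Pi_YT\tilde w=\tilde w$.

If $T$ were nonexpansive on this instance in a norm of the stated form, then $T\tilde w=\tilde w$ would follow. By exactness, all estimates at $\tilde w$ would be $0$. But $\tilde w$ remains a fixed point with the same estimates when $f_i$ is replaced by $x^2/2+u_ix$. The minimizer is then $-u_i/n\ne0$, a contradiction.$\hfill\blacksquare$\\

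The proof of Thm.~3 needs a lemma on polynomials. The passage from delays to two variables is classical \cite{kamen}, and part b) is a variant of the local structure theory of stable polynomials \cite{bickel}. For a polynomial $Q(t,z)$, its \emph{initial form} is the lowest-degree homogeneous part of its expansion in $(1-t,1-z)$. Its \emph{order} is the degree of that form.

\begin{lemma}\label{lempoly}
Suppose that $Q(t,t^\tau)\ne0$ for all $|t|<1$ and all integers $\tau\ge1$. Write $Q=(1-t)^\nu\tilde Q$ with $\tilde Q(1,\cdot)\not\equiv0$. Then
\begin{enumerate}
\item[a)] $\tilde Q(1,\cdot)$ has no zero in $|z|<1$;
\item[b)] $\nu$ is the exact power of $1-t$ that divides the initial form of $Q$.
\end{enumerate}
\end{lemma}

\textbf{\emph{Proof}}: We may assume $\nu=0$. Let $|t_0|=1$ and $Q(t_0,0)\ne0$. Since $Q(0,0)\neq0$, this excludes only finitely many $t_0$. Let $\tau\to\infty$ along integers with $t_0^\tau\to1$. The functions $Q(t_0e^{-s/\tau},t_0^\tau e^{-s})$ have no zero in $\operatorname{Re}s>0$, and they converge locally uniformly to $Q(t_0,e^{-s})$. By Hurwitz's theorem,
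\begin{equation}
Q(t_0,z)\ne0\quad\text{for }|z|<1.\label{circle}
\end{equation}
Letting $t_0\to1$ and applying Hurwitz's theorem again proves a).

Let $\mu$ be the multiplicity of $z=1$ as a zero of $Q(1,\cdot)$. By Weierstrass preparation, near $(1,1)$ the polynomial $Q$ is a nonvanishing function times $\prod_{a=1}^\mu(z-z_a(t))$. Suppose that some root has a Puiseux expansion $1+b(1-t)^\alpha+\cdots$ with $b\ne0$ and $0<\alpha<1$. All its conjugate branches are roots too. Let $t\to1$ along the unit circle from either side. Then (\ref{circle}) forces
\begin{equation*}
\operatorname{Re}\big(b\,e^{\mathrm{i}\alpha\pi(l+1/2)}\big)\ge0\quad\text{for all }l\in\mathbb{Z}.
\end{equation*}
This is impossible, because these angles advance in steps of $\alpha\pi\in(0,\pi)$. Hence $z_a(t)=1+\mathcal{O}(|1-t|)$ for all $a$, so $Q$ has order $\mu$. Its initial form then contains the monomial $(1-z)^\mu$, which proves b).$\hfill\blacksquare$\\

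\textbf{\emph{Proof of Theorem~3}}: Delay the broadcasts of $S$ by $\tau\ge1$, and no others. Let $J$ be a transversal and $g:=g(S)$. For a matrix $M$ of the splitting, let $M(z)$ be obtained by multiplying by $z$ the entries through which an agent reads the broadcast of another agent in $S$.

If $\det(I-tT(t^\tau))=0$ for some $|t|<1$, the delayed linear iteration has an unbounded solution $t^{-k}w$. Delay tolerance excludes this, so Lemma~3 applies to $\det(I-tT(z))$ on every scalar instance on which $T$ is linear.

We will construct a polynomial $p(z)$ such that
\begin{enumerate}
\item[(P1)] $\deg p\le c(S)$ and $p(z)=p(0)+\mathcal{O}(z^g)$;
\item[(P2)] $p$ has no zero in $|z|<1$;
\item[(P3)] $p$ vanishes at $z=1$ to order at least $|J|-1$.
\end{enumerate}
All determinants below satisfy (P1) as polynomials in $z$. Indeed, $z$ occurs in only $c(S)$ columns. Moreover, a nonzero term of the Leibniz expansion that contains $z$ traces a closed walk in $\G$ through $S$, and such a walk uses at least $g$ links that start in $S$. At $z=0$, the matrices are block triangular with respect to the classes.

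$\bullet$ \emph{Non-redundant case.} Let $Q_K(t,z):=\det(I-tT_K(z))$ for $K\subseteq\V$. By Lemma~2, $Q_{\{i\}}(1,1)\ne0$, so Lemma~3a) gives $Q_{\{i\}}(1,0)\ne0$. Each diagonal block of $I-T_J(0)$ is a diagonal block of some $I-T_{\{i\}}(0)$, so $Q_J(1,0)\ne0$. Take $p:=Q_J(1,\cdot)$. Then (P2) follows from Lemma~3a), and (P3) follows from $\dim\ker L_J\ge|J|-1$.

$\bullet$ \emph{Frugal case.} Use (\ref{frugal}) with $f_i(x)=\frac12(1+y_i)x^2-\beta_ix$ and $y\ge0$. With $\varrho:=\operatorname{diag}(\rho_i)$, let
\begin{equation*}
\mathcal{M}:=\begin{bmatrix}I-tB(z)&-tC\\-\varrho A(z)&\varrho+I+\operatorname{diag}(y)\end{bmatrix}.
\end{equation*}
By the Schur complement formula, $\det\mathcal{M}$ is a positive multiple of $\det(I-tT(z))$ for $\beta=0$. Hence Lemma~3 applies to it for every $y\ge0$. Expand
\begin{equation*}
\det\mathcal{M}=\sum_{K\subseteq\V}P_K(t,z)\prod_{i\in K}y_i.
\end{equation*}
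If $X(t,z)$ is the lower right block of $\mathcal{M}^{-1}$ at $y=0$, then $P_K=P_\emptyset\det X_{KK}$.

For $y=0$ and zero initial state, the estimates satisfy $(1-t)\sum_kx^kt^k=X(t,t^\tau)\beta$. They converge to $\frac1n\mathbf{1}\mathbf{1}^T\beta$. By Abel's theorem and the rationality of $X$,
\begin{equation*}
X(t,t^\tau)=\tfrac1n\mathbf{1}\mathbf{1}^T+\mathcal{O}(|1-t|).
\end{equation*}
The limit has rank one, so $\det X_{KK}=\mathcal{O}(|1-t|^{|K|-1})$ along this curve. For all but finitely many $\tau$, the order of a polynomial equals its order of vanishing at $t=1$ along $z=t^\tau$. Let $P_\emptyset$ have initial form $\Theta$ and order $\mu$. It follows that each $P_{\{i\}}$ has initial form $\Theta/n$, and that $P_K$ has order at least $\mu+|K|-1$.

Consequently $\det\mathcal{M}$ has initial form $(1+\frac1n\sum_iy_i)\Theta$. Let $\nu\le\mu$ be the exact power of $1-t$ dividing $\Theta$. By Lemma~3b), it is also the exact power dividing $\det\mathcal{M}$, for every $y\ge0$. Thus $(1-t)^\nu$ divides every $P_K$, and we may define
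\begin{equation*}
p_K(z):=\big[(1-t)^{-\nu}P_K(t,z)\big]_{t=1}.
\end{equation*}
The polynomial $p:=p_J$ satisfies (P1) and (P3).

By Lemma~3a), $\sum_Kp_K(z)\prod_{i\in K}y_i$ has no zero in $|z|<1$ for any $y\ge0$. We have $p_{\{i\}}\not\equiv0$, since the initial form of $P_{\{i\}}$ is not divisible by $(1-t)^{\nu+1}$. Let $y_i\to\infty$ with the other coordinates zero. Hurwitz's theorem gives $p_{\{i\}}(0)\ne0$.

At $z=0$ the determinant factors over the classes, so
\begin{equation*}
P_J(t,0)\,P_\emptyset(t,0)^{|J|-1}=\prod_{i\in J}P_{\{i\}}(t,0).
\end{equation*}
Dividing by $(1-t)^{\nu|J|}$ and setting $t=1$ shows that $p_J(0)\ne0$. Finally, let $y_i=s\to\infty$ on $J$, with $y_i=0$ elsewhere. Hurwitz's theorem gives (P2).

$\bullet$ \emph{Counting zeros.} We use the Fej\'er kernel as in the power sum method \cite{montgomery}. Write $p(z)=p(0)\prod_{a=1}^N(1-\lambda_az)$, where $N\le c(S)$ and $|\lambda_a|\le1$. By (P3), at least $|J|-1$ of the $\lambda_a$ equal $1$. By (P1) and Newton's identities, $\sum_a\lambda_a^l=0$ for $1\le l<g$. The harmonic function
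\begin{equation*}
\mathcal{F}(\lambda):=1+2\operatorname{Re}\sum_{l=1}^{g-1}\Big(1-\frac lg\Big)\lambda^l
\end{equation*}
equals $\frac1g|\sum_{l=0}^{g-1}\lambda^l|^2$ on the unit circle. It is therefore nonnegative on the closed disk, and $\mathcal{F}(1)=g$. Hence
\begin{equation*}
c(S)\ge N=\sum_a\mathcal{F}(\lambda_a)\ge g\,(|J|-1),
\end{equation*}
which is (\ref{girthcut}).$\hfill\blacksquare$\\

\textbf{\emph{Proof of Theorem~4}}: RTA belongs to all three families, so $c^\star\le R$. If every link lies on a shortest cycle, a spanning tree made of links shows that $R\le g(\V)(n-1)$. Together with Thm.~3, this gives the last assertion.

By Thms.~2 and~3, every splitting in the three families satisfies (\ref{cut}) for all $S$. In particular $c_i\ge1$. Let $N:=c(\V)\ge2$ and $\lambda:=\ln\log_2N$. It suffices to prove
\begin{equation}
R\le(4+12\lambda)\,N\log_2N,\label{goal}
\end{equation}
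since (\ref{main}) then follows with $N=c^\star\le R$. We use Seymour's ball growing \cite{seymour}, charged across scales as in \cite{even}.

\emph{Step 1: splitting one class.} Let $Y$ be an $S$-class with $|Y|\ge2$. Let $D=\dist(i,j)$ be the largest distance in $\G$ between two of its members, and let $\sigma:=\lceil D/2\rceil-1$. The sets $\{l\in Y:\dist(i,l)\le\sigma\}$ and $\{l\in Y:\dist(l,j)\le\sigma\}$ are disjoint, so one of them has weight at most $c(Y)/2$. Reversing all links does not change the classes, so we may assume that it is the first.

For $0\le s\le\sigma$, define
\begin{align*}
Y_s&:=\{l\in Y:\dist(i,l)\le s\},\\
\Gamma_s&:=\{l\in Y:\dist(i,l)=s\},\\
\theta_s&:=\ln\big(c(Y)/c(Y_s)\big)\in[\ln2,\ln N].
\end{align*}
No link leads from $Y_s\setminus\Gamma_s$ to $Y\setminus Y_s$. Adding $\Gamma_s$ to $S$ therefore splits $Y$ into classes that each lie inside or outside $Y_s$, and it leaves the other classes unchanged. We claim that some $s$ satisfies
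\begin{equation}
D\,c(\Gamma_s)\le(2+6\lambda)\,c(Y_s)\log_2\frac{c(Y)}{c(Y_s)}.\label{layer}
\end{equation}
If $\sigma\le\lambda$, take $s=0$ and use $D\le2\sigma+2$. Otherwise $\sigma\ge1$ and $D\le4\sigma$. Since $\theta_0/\theta_\sigma\le e^\lambda$, some $s\ge1$ has $\theta_{s-1}\le e^{\lambda/\sigma}\theta_s\le(1+2\lambda/\sigma)\theta_s$. For this $s$,
\begin{equation*}
\frac{c(\Gamma_s)}{c(Y_s)}=1-e^{\theta_s-\theta_{s-1}}\le\frac{2\lambda\theta_s}{\sigma}\le\frac{8\lambda\theta_s}{D}.
\end{equation*}
This gives (\ref{layer}), because $8\ln2<6$.

\emph{Step 2: recursion.} Start from $S_0=\emptyset$. Repeatedly apply Step~1 to a class with the largest $D$, until all classes are singletons. Let step $k$ have value $D_k$ and add the set $\Gamma^{(k)}$, giving $S_k$. The $D_k$ are nonincreasing, and we set $D_k=0$ after the last step.

The sum of $c(Y)\log_2c(Y)$ over the classes starts at $N\log_2N$ and stays nonnegative. Each step lowers it by at least $c(Y_s)\log_2(c(Y)/c(Y_s))$. By (\ref{layer}),
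\begin{equation}
\sum_kD_k\,c(\Gamma^{(k)})\le(2+6\lambda)\,N\log_2N.\label{charge}
\end{equation}
The classes created in step $k$ can be joined by $\chi(S_k)-\chi(S_{k-1})$ edges, each of round-trip length at most $2D_k$. Over all steps these edges form a spanning tree. Summation by parts and (\ref{cut}) give
\begin{align*}
\frac R2&\le\sum_k(D_k-D_{k+1})\big(\chi(S_k)-1\big)\\
&\le\sum_k(D_k-D_{k+1})\,c(S_k)=\sum_kD_k\,c(\Gamma^{(k)}).
\end{align*}
Together with (\ref{charge}), this proves (\ref{goal}).$\hfill\blacksquare$

\end{document}
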